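# The Highest Order of Methods of Linear Interpolation That Obey Kantorovich's Majorant Principle

Claude

*Autonomous unpublished manuscript*

**Abstract:** An iterative method obeys the majorant principle if, when applied to a scalar polynomial majorant, it produces a sequence that dominates its iterates in a Banach space. We ask how fast a derivative-free method with this property can be. The methods considered use linear combinations of mean-value divided differences whose nodes are affine combinations of a fixed number of previous iterates, with constant or periodic coefficients. We give a necessary and sufficient condition for the principle for majorants of every degree. Kurchatov's method violates it, and a published error estimate for that method is false. For quadratic majorants the highest order is $(1+\sqrt5)/2$. For cubic majorants and one new divided difference per step it is $(1+\sqrt5)/2$ with constant coefficients, and $\big((5+\sqrt{17})/2\big)^{1/3}=1.6584\ldots$ with periodic ones. Two new divided differences per step give order 2. Each of these orders is attained by an explicit method.

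## 1. Introduction

Let $B_1,B_2$ be real Banach spaces, let $\Omega\subset B_1$ be open, and let $F:\Omega\to B_2$. Many methods for the equation

$$F(x)=0 \tag{1}$$

have the form

$$x_{n+1}=x_n-A_n^{-1}F(x_n),\qquad n=0,1,\dots \tag{2}$$

The Secant method takes the divided difference $A_n=[x_n,x_{n-1};F]$. Kurchatov's method [5] takes

$$A_n=[2x_n-x_{n-1},x_{n-1};F] \tag{3}$$

and raises the order from $(1+\sqrt5)/2$ to 2.

Kantorovich's principle [1] compares (2) with the same method applied to a scalar function. Its error bounds cannot be improved, because the scalar function is itself an admissible problem. The principle holds with a quadratic majorant for the Newton and Secant methods [1,2]. It holds with a cubic majorant for Newton's method [3] and for Potra's method of order $1.839\ldots$ [4]. Following Shakhno [6], Argyros, Shakhno and Yarmola [7] state it with a cubic majorant for Kurchatov's method. Related families of methods are studied through recurrence relations in [8,9].

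These works verify convergence for a given method. We have not found the converse question in the literature: *which methods of linear interpolation obey the majorant principle, and what is the highest order among them?*

Theorem 1 characterizes these methods within the class described in Section 2. In particular, their nodes can never be extrapolated beyond the recent steps, which excludes (3). Theorems 2 and 3 determine the highest orders for the two degrees of majorant used in [7]. They are listed in Table 1.

**Table 1.** Highest order per step of derivative-free methods that obey the principle (Definitions 1–3).

| Methods | Quadratic majorant | Cubic majorant |
|---|---|---|
| Nonnegative weights | $(1+\sqrt5)/2$ | $(1+\sqrt5)/2$ |
| One new difference per step, constant coefficients | $(1+\sqrt5)/2$ | $(1+\sqrt5)/2$ |
| One new difference per step, periodic coefficients | $(1+\sqrt5)/2$ | $1.6584\ldots$ |
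| Any number of differences | $(1+\sqrt5)/2$ | $2$ |

The order $1.6584\ldots$ is attained by

$$A_n=\begin{cases}[x_n,x_{n-1};F], & n\equiv0,1\pmod 3,\\[2pt] 2\big[x_n,\tfrac{x_{n-1}+x_{n-2}}2;F\big]-[x_{n-1},x_{n-2};F], & n\equiv2\pmod3,\end{cases}\tag{4}$$

where the subtracted operator is stored from the preceding step. The order 2 is attained by

$$A_n=2\big[x_n,\tfrac{x_n+x_{n-1}}2;F\big]-[x_n,x_{n-1};F], \tag{5}$$

which in one variable is the classical three-point backward difference. Section 6 extends (5) to arbitrary divided differences. Section 7 gives a counterexample to Theorem 5 of [7].

The conflict between positivity and order is familiar from time-stepping schemes [11]. Our criterion has the form of an integral stochastic order; for cubic majorants it is essentially the increasing directionally convex order [12]. The upper bound $1.6584\ldots$ uses an extremal norm, a standard device for the joint spectral radius [13].

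## 2. Divided Differences and the Majorant Principle

Except in Section 6, we use the mean-value divided difference

$$[x,y;F]=\int_0^1F'(y+\theta(x-y))\,d\theta. \tag{6}$$

It is the only divided difference in one variable, and it is the one used for integral operators in [7].

Fix $k\ge1$ and put $\mathbf 1=(1,\dots,1)\in\mathbb R^k$ and $Q=[0,1]^k$. The affine combinations of $x_n,\dots,x_{n-k}$ are the points

$$\xi_n(u)=x_{n-k}+\sum_{j=1}^ku_j(x_{n+1-j}-x_{n-j}),\qquad u\in\mathbb R^k. \tag{7}$$

Thus $\xi_n(\mathbf 1)=x_n$, and $\xi_n(Q)$ is the parallelepiped spanned by the last $k$ steps.

**Definition 1.** *A method of linear interpolation is an iteration (2) with*

$$A_n=\int F'(\xi_n(u))\,d\mu_n(u), \tag{8}$$

*where $\mu_n$ is periodic in $n$ and is a finite linear combination, with real weights of sum one, of uniform probability measures on segments in $\mathbb R^k$. The method is derivative-free if none of the segments is a point.*

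By (6), this says that $A_n$ is a linear combination of divided differences. For $k=1$, the Secant and Kurchatov methods correspond to the segments $[0,1]$ and $[0,2]$. Newton's method corresponds to the point mass $\delta_{\mathbf 1}$.

**Definition 2.** *A one-difference method is a method of linear interpolation with*

$$A_n=\sum_{i=0}^rw_{n,i}\,[y_{n-i},z_{n-i};F], \tag{9}$$

*where $y_n,z_n$ are two different affine combinations of $x_n,\dots,x_{n-l}$ and all coefficients are periodic in $n$.*

Such a method forms one new divided difference per step and may reuse older ones with arbitrary weights. For these methods we take $k\ge\max\{3,r+l\}$. Raising $k$ only appends coordinates equal to 1.

Write $\overline U(x,\tau)$ for a closed ball. Given $m\ge2$ and $\kappa\ge1$, we use the conditions (C):

$(c_1)$ The polynomial $f(t)=c-t+p_2t^2+\dots+p_mt^m$, with $c>0$ and $p_j\ge0$ not all zero, has a least positive zero $t_*$, and $0=t_{-k}\le\dots\le t_0<t_*$.

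$(c_2)$ $F$ is $m-1$ times differentiable on $\Omega\supset\overline U(x_{-k},\kappa t_*)$, the operator $\Gamma=F'(x_{-k})^{-1}$ exists, and

$$\|\Gamma F(x_0)\|\le f(t_0),\qquad \|x_j-x_{j-1}\|\le t_j-t_{j-1}\quad(-k<j\le0).$$

$(c_3)$ $\|\Gamma F^{(j)}(x_{-k})\|\le j!\,p_j$ for $2\le j<m$, and $\Gamma F^{(m-1)}$ is Lipschitz with constant $m!\,p_m$ on $\overline U(x_{-k},\kappa t_*)$.

When the initial points coincide, these are Kantorovich's conditions for $m=2$ and Huang's [3] for $m=3$. The factor $\kappa$ leaves room for extrapolated nodes; in [7] it equals 3. Let $\{t_n\}$ be generated by the method applied to $f$, and put $h_n=t_n-t_{n-1}$.

**Definition 3.** *A method obeys the majorant principle of degree $m$ if, for some $\kappa\ge1$, the conditions (C) always imply the following, whichever step of the period is taken first. Both sequences are well defined, $t_n\to t_*$, $\{x_n\}$ converges to a solution $x_*$ of (1), and*

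$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad n\ge0. \tag{10}$$

Summing (10) gives

$$\|x_*-x_n\|\le t_*-t_n. \tag{11}$$

The choice $F=f$, $x_j=t_j$ satisfies (C), so both estimates are attained.

## 3. A Necessary and Sufficient Condition for the Principle

Let $K_m$ be the cone of functions $g\in C^m(\mathbb R^k)$ such that $\partial^\alpha g(0)\ge0$ for $|\alpha|\le m-2$ and $\partial^\alpha g\ge0$ everywhere for $|\alpha|=m-1$.

**Theorem 1.** *A method of linear interpolation obeys the majorant principle of degree $m$ if and only if every $\mu=\mu_n$ satisfies*

$$0\le\int g\,d\mu\le g(\mathbf 1)\qquad\text{for all } g\in K_m. \tag{12}$$

*In that case every $\mu_n$ is supported in $Q$, and $\kappa=1$ suffices.*

We first localize (12). Let $K_m(Q)$ consist of the functions $g\in C^{m-2}(Q)$ such that $\partial^\alpha g(0)\ge0$ for $|\alpha|\le m-2$ and the derivatives of order $m-2$ are nondecreasing in each variable. By downward induction, all derivatives of order at most $m-2$ of such a function are nonnegative and nondecreasing on $Q$. Every monomial belongs to $K_m(Q)$. We write $\sigma$ for the sum of the coordinates of a point.

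**Lemma 1.** *If $\mu$ satisfies (12), then $\mu$ is supported in $Q$, and the inequalities (12) hold for all $g\in K_m(Q)$.*

**Proof.** Put

$$g_0(u)=\sum_{j=1}^k\Big((u_j-1)_+^{m+1}e^{\sigma(u)}+(-1)^{m-1}(-u_j)_+^{m+1}e^{-\sigma(u)}\Big).$$

This function is of class $C^m$ and vanishes on $Q$. Its derivatives of order $m-1$ are strictly positive outside $Q$.

Let $\chi$ be smooth with compact support disjoint from $Q$. For large $M$, both functions $Mg_0\pm\chi$ belong to $K_m$ and vanish at $\mathbf 1$. By (12) their integrals are zero, so $\int\chi\,d\mu=0$. This proves the first claim.

Now let $g\in K_m(Q)$, and let $\chi$ be a smooth probability density supported in $[1,2]^k$. For $0<\varepsilon<1/3$, the function

$$g_\varepsilon(u)=\int g((1-3\varepsilon)u+\varepsilon v)\chi(v)\,dv$$

is smooth near $Q$. Its derivatives of order $m-1$ are nonnegative there, and its lower derivatives are nonnegative at 0. Multiply it by a cutoff equal to one near $Q$, and add $Mg_0$ with $M$ large. The result belongs to $K_m$ and equals $g_\varepsilon$ on $Q$. Apply (12) to it and let $\varepsilon\to0$. □

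**Proof of Theorem 1.** *Sufficiency.* Multiplying $F$ by $-\Gamma$ does not change the iterates, so assume $F'(x_{-k})=-I$. Put $\Phi(x)=F(x)+x$ and $\varphi(t)=f(t)+t$. Integrating $(c_3)$ along rays gives

$$\|\Phi^{(i)}(x)\|\le\varphi^{(i)}(\|x-x_{-k}\|),\qquad 1\le i\le m-1,\quad x\in\overline U(x_{-k},t_*). \tag{13}$$

Suppose that $t_n<t_*$, that $\|F(x_n)\|\le f(t_n)$, and that $\|x_j-x_{j-1}\|\le h_j$ for $j\le n$. This holds for $n=0$. Define $\tau_n(u)$ by (7) with $t_j$ in place of $x_j$. For $u\in Q$ we have $\|\xi_n(u)-x_{-k}\|\le\tau_n(u)\le t_n$.

Take a unit vector $v$ and a functional $\ell$ of norm one, and put

$$g(u)=\ell\big(\Phi'(\xi_n(u))v\big),\qquad \gamma_n(u)=\varphi'(\tau_n(u)).$$

By (13), $|\partial^\alpha g(0)|\le\partial^\alpha\gamma_n(0)$ for $|\alpha|\le m-2$. For $|\alpha|=m-2$, condition $(c_3)$ shows that $\partial^\alpha g$ is Lipschitz in $u_j$ with constant $\partial_j\partial^\alpha\gamma_n$. Hence $\gamma_n\pm g\in K_m(Q)$. Put $a_n=\int\gamma_n\,d\mu_n$. Applying Lemma 1 to both functions and taking the supremum over $v$ and $\ell$, we get

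$$\|I+A_n\|\le a_n,\qquad \|F'(x_n)-A_n\|\le\varphi'(t_n)-a_n. \tag{14}$$

Since $f$ is strictly convex on $[0,\infty)$ and $t_n<t_*$, we have $0\le a_n\le\varphi'(t_n)<1$. So $A_n$ is invertible, and

$$\|x_{n+1}-x_n\|\le\frac{f(t_n)}{1-a_n}=h_{n+1}.$$

This scalar step is at most Newton's step for $f$, so $t_{n+1}<t_*$. With $d=x_{n+1}-x_n$,

$$F(x_{n+1})=\big(\Phi(x_n+d)-\Phi(x_n)-\Phi'(x_n)d\big)+(F'(x_n)-A_n)d.$$

The first term has norm at most $\varphi(t_{n+1})-\varphi(t_n)-\varphi'(t_n)h_{n+1}$. This follows from $(c_3)$ if $m=2$, and from (13) with $i=2$ otherwise. Adding the second bound in (14), we obtain

$$\|F(x_{n+1})\|\le\varphi(t_{n+1})-\varphi(t_n)-a_nh_{n+1}=f(t_{n+1}).$$

This completes the induction. Since $h_{n+1}\ge f(t_n)$, the increasing sequence $\{t_n\}$ tends to $t_*$. Thus $\{x_n\}$ converges, and its limit solves (1).

*Necessity.* Suppose the principle holds with some $\kappa$. It suffices to treat $\mu=\mu_0$ and $g\in K_m$ with $g(0)=0$, because $\mu$ has mass one.

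Take $B_1=B_2=\mathbb R^{k+1}$ with the $\ell^1$ norm, points $(u,s)$ and unit vectors $b_1,\dots,b_k,b$. The norm of a multilinear form on this space is the largest modulus of its coefficients. Put

$$\psi(t)=t^2+\dots+t^m,\qquad G(u,s)=s\,g(u)+M\sigma(u)^m.$$

We have $\nabla G(0)=0$, and the derivatives of $G$ of order less than $m$ are nonnegative at 0. Choose $M$ so that its derivatives of order $m$ are nonnegative on the ball $V=\overline U(0,\kappa(k+1))$. Then, for a sufficiently small fixed $\varepsilon>0$, the function

$$H(u,s)=\psi(\sigma(u)+s)-\varepsilon G(u,s)$$

satisfies $0\le\partial^\alpha H\le|\alpha|!$ at 0 for $2\le|\alpha|<m$, and on $V$ for $|\alpha|=m$.

For small $\eta>0$, let $f(t)=c-t+\eta\psi(t)$, with $c$ chosen so that $t_*=k+\eta$. Take $t_j=k+j$ for $-k\le j\le0$. Take $x_{-k}=0$ and $x_{1-j}-x_{-j}=b_j$ for $1\le j\le k$, so that $\xi_0(u)=(u,0)$. With $R=f(t_0)>0$, define

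$$F(x)=x_0-x+\big(R+\eta(H(x)-H(x_0))\big)b.$$

The conditions (C) hold. Put $a=\int\psi'(\sigma(u))\,d\mu$ and $J=\int g\,d\mu$. Since $F(x_0)=Rb$ and $b$ is an eigenvector of $A_0$, we have $x_1=x_0+s_1b$, where

$$s_1=\frac R{1-\eta(a-\varepsilon J)},\qquad t_1-t_0=\frac R{1-\eta a}.$$

For small $\eta$, inequality (10) forces $J\ge0$.

Every zero of $F$ has the form $x_0+s_*b$, and (11) with $n=0$ gives $|s_*|\le\eta$. With $\beta=\psi'(k)$, the equations $F(x_*)=0$ and $f(t_*)=0$ yield

$$\frac{s_*}R=1+\eta\big(\beta-\varepsilon g(\mathbf 1)\big)+O(\eta^2),\qquad \frac{t_*-t_0}R=1+\eta\beta+O(\eta^2).$$

Therefore

$$\frac{(s_*-s_1)-(t_*-t_1)}R=\eta\varepsilon\big(J-g(\mathbf 1)\big)+O(\eta^2).$$

By (11) with $n=1$, the left side is nonpositive. Hence $J\le g(\mathbf 1)$. □

**Corollary 1.** *A method with nonnegative weights obeys the principle of degree $m$ if and only if its measures are supported in $Q$. Kurchatov's method does not obey the principle of any degree. Neither does any method with $A_n=[x_n+\theta(x_n-x_{n-1}),\,x_n-\theta(x_n-x_{n-1});F]$ and $\theta\ne0$.*

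**Proof.** Every $g\in K_m$ satisfies $0\le g\le g(\mathbf 1)$ on $Q$, so a probability measure on $Q$ satisfies (12). The rest follows from Theorem 1. □

**Remark 1.** Corollary 1 does not say that these methods diverge. Their convergence can be proved with auxiliary sequences of another kind, as in [9,10].

Negative weights can also be admissible. Put

$$\nu_n(g)=g(\mathbf 1)-\int g\,d\mu_n,$$

and call step $n$ *exact* if $\nu_n$ vanishes on affine functions. An exact step coincides with Newton's step when $F$ is a quadratic polynomial.

**Lemma 2.** *Let $v,v'\in Q$ satisfy $v\le v'$ coordinatewise, and let $y=(v+v')/2$. The step with*

$$A_n=2[x_n,\xi_n(y);F]-[\xi_n(v),\xi_n(v');F]$$

*is exact and satisfies (12) for every $m\ge3$.*

**Proof.** The barycenter of the measure is $(\mathbf 1+y)-y=\mathbf 1$, so the step is exact. On $Q$, a function $g\in K_m$ is nonnegative, nondecreasing, and convex along directions with nonnegative coordinates. Hence

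$$2\int_0^1g((1-\theta)y+\theta\mathbf 1)\,d\theta\le g(\mathbf 1)+g(y)\le g(\mathbf 1)+\int_0^1g((1-\theta)v+\theta v')\,d\theta.$$

This is the upper inequality in (12). The lower one follows from $g((1-\theta)y+\theta\mathbf 1)\ge g((1-\theta)v+\theta v')\ge0$. □

By Lemma 2 and Theorem 1, methods (4) and (5) obey the principle of every degree $m\ge3$.

## 4. The Order of Convergence

Let a method obey the principle of degree $m$. Consider majorants with $p_m>0$ and $f'(t_*)<0$, and put

$$e_n=t_*-t_n,\qquad L_n=-\log e_n.$$

The method has *order at most* $\rho$ if $L_n=O(\rho^n)$ for all such data. It has *order* $\rho$ if $L_n\asymp\rho^n$ for all such data. Since (11) is attained, this is the worst-case R-order. It is counted per step, that is, per residual and linear system.

**Lemma 3.** *Let $S_n=\{\alpha:1\le|\alpha|\le m-1,\ \nu_n(u^\alpha)>0\}$. Then*

$$L_{n+1}=L_n+\min\Big\{L_n,\ \min_{\alpha\in S_n}\sum_{j=1}^k\alpha_jL_{n-j}\Big\}+O(1). \tag{15}$$

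**Proof.** In the notation of the proof of Theorem 1,

$$(1-a_n)e_{n+1}=e_n\big([t_n,t_*;\varphi]-\varphi'(t_n)+\nu_n(\gamma_n)\big).$$

Here $1-a_n\to-f'(t_*)>0$ and $[t_n,t_*;\varphi]-\varphi'(t_n)\sim\frac12\varphi''(t_*)e_n$. Expanding the polynomial $\gamma_n$ gives

$$\nu_n(\gamma_n)=\sum_{1\le|\alpha|\le m-1}\frac{\varphi^{(|\alpha|+1)}(t_{n-k})}{\alpha!}\,\nu_n(u^\alpha)\prod_{j=1}^kh_{n+1-j}^{\alpha_j}.$$

The derivatives have positive limits. The numbers $\nu_n(u^\alpha)$ are nonnegative and periodic in $n$. It follows that $e_{n+1}/e_n\to0$, so $h_{n+1-j}\sim e_{n-j}$. All terms are nonnegative, so their sum is comparable to the largest one. Taking logarithms proves (15). □

**Remark 2.** The sequence $\{L_n\}$ increases to infinity. Each bound for $L_{n+1}$ used below is a linear form, or a minimum of linear forms, with nonnegative coefficients of sum at least 2. For large $C$ and $n$, the upper bounds therefore hold for $L_n+C$ without the term $O(1)$. The lower bounds hold in the same way for $L_n-C$.

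**Theorem 2.** *A derivative-free method that obeys the principle of degree $m$ has order at most 2. Its order is at most $(1+\sqrt5)/2$ in each of the following cases:*

*(a) $m=2$;*

*(b) the weights are nonnegative;*

*(c) it is a one-difference method whose coefficients do not depend on $n$.*

*The Secant method has order $(1+\sqrt5)/2$ for every $m\ge2$. Method (5) has order 2 for every $m\ge3$.*

**Proof.** By (15), $L_{n+1}\le2L_n+O(1)$. If step $n$ is not exact, then $\nu_n(u_j)>0$ for some $j$, and

$$L_{n+1}\le L_n+L_{n-1}+O(1). \tag{16}$$

So it suffices to show that no step is exact in cases (a)–(c). Since $\mu_n$ has no atoms, $\mu_n\ne\delta_{\mathbf 1}$.

(a) Suppose step $n$ is exact, and let $g$ be smooth with compact support. For large $M$ we have $M(1+\sigma)\pm g\in K_2$, so $\nu_n(g)=0$. This gives $\mu_n=\delta_{\mathbf 1}$, a contradiction.

(b) The only probability measure on $Q$ with barycenter $\mathbf 1$ is $\delta_{\mathbf 1}$.

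(c) Write $y_n=Y(T)x_n$ and $z_n=Z(T)x_n$, where $T$ is the backward shift and $Y,Z$ are polynomials. Put $W(T)=\sum_i w_iT^i$. Exactness is the polynomial identity $W\cdot(Y+Z)/2=1$. It forces $W$ to be constant, so $W=1$ and case (b) applies.

For the Secant method, $\nu_n(u_1)=1/2$ and every $\alpha\in S_n$ has $\alpha_1\ge1$. So (16) is an equality. For (5) we have $k=1$ and all steps are exact, so

$$L_{n+1}\ge L_n+\min\{L_n,2L_{n-1}\}-O(1).$$

By Remark 2 and induction, $L_n$ is eventually bounded below by a positive multiple of $2^n$. □

## 5. Methods with One New Divided Difference per Step

Case (c) of Theorem 2 does not extend to periodic coefficients. Put

$$\lambda=\frac{5+\sqrt{17}}2,\qquad \rho_*=\lambda^{1/3}=1.65845\ldots$$

**Theorem 3.** *Every one-difference method that obeys the majorant principle of degree 3 has order at most $\rho_*$. Method (4) is such a method and has order $\rho_*$.*

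The next lemma shows that an exact step must retain an error from older steps, and that a second consecutive exact step retains a still older one.

**Lemma 4.** *Let a one-difference method obey the principle of degree 3, and let step $n$ be exact.*

*(i) There are $i,j\ge2$ with $\nu_n(u_iu_j)>0$.*

*(ii) If step $n-1$ is also exact, there are $i\ge2$ and $j\ge3$ with $\nu_n(u_iu_j)>0$.*

**Proof.** Drop the index $n$ and write $\mu=\sum_iw_i\omega_i$. Here $\omega_i$ is uniform on the nondegenerate segment $I_i$ that represents $[y_{n-i},z_{n-i};F]$. For $i\ge1$ we have $u_1=\dots=u_i=0$ on $I_i$. Exactness gives

$$1=\int u_1\,d\mu=w_0\int u_1\,d\omega_0.$$

So $I_0$ is not contained in the hyperplane $u_1=0$, and outside this hyperplane $\mu=w_0\omega_0$. By Lemma 1, $I_0\subset Q$. Hence $w_0\ge1$, with equality only if $u_1\equiv1$ on $I_0$.

For $j=2,3$, put

$$E_j=\{u:u_i=1\text{ for all }i\ge j\},\qquad \pi_j(u)=\prod_{i\ge j}u_i.$$

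As $N\to\infty$, the powers $\pi_j^N$ converge boundedly on $Q$ to the indicator of $E_j$. A segment that is not contained in $E_j$ meets it in at most one point.

The hyperplane $u_1=0$ meets $E_2$ in one point, so $\mu(E_2)=w_0\omega_0(E_2)$. If $I_0\subset E_2$, then $u_1$ is not constant on $I_0$, and $\mu(E_2)=w_0>1$. This contradicts $\nu(\pi_2^N)\ge0$. Therefore

$$I_0\not\subset E_2,\qquad \mu(E_2)=0. \tag{17}$$

We also use the following observation. Let $g$ be a polynomial such that $\nu(u_iu_j)=0$ whenever $\partial_i\partial_jg\not\equiv0$. Then $\nu(g)=0$. Indeed, add to $\pm g$ a large multiple of the sum of these monomials and a suitable affine function. The result lies in $K_3(Q)$, so $\pm\nu(g)\ge0$.

If (i) failed, the observation would give $\nu(\pi_2^N)=0$ for all $N$. But $\nu(\pi_2^N)\to1$ by (17).

If (ii) failed, it would give $\nu(\pi_3^N)=\nu(u_2\pi_3^N)=0$. In the limit,

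$$\mu(E_3)=1,\qquad \int_{E_3}u_2\,d\mu=1.$$

No segment $I_i$ with $i\ge2$ lies in $E_3$, since $E_3\cap\{u_1=u_2=0\}$ is a point. The segment $I_1$ is the newest segment of step $n-1$. It lies in $E_3$ only if $y_{n-1}$ and $z_{n-1}$ are affine combinations of $x_{n-1},x_{n-2}$ alone, and (17) for step $n-1$ excludes this.

Hence $w_0\omega_0(E_3)=1$, so $I_0\subset E_3$ and $w_0=1$. Then $u_1\equiv1$ on $I_0$, and $\int u_2\,d\omega_0=1$ gives $u_2\equiv1$ as well. Thus $I_0$ is a point, a contradiction. □

**Proof of Theorem 3.** *Upper bound.* Call a step *special* if it is exact and its predecessor is not. Two special steps cannot be adjacent. By (16) and Lemmas 3 and 4,

$$L_{n+1}\le L_n+O(1)+\begin{cases}L_{n-1}, & \text{if step } n \text{ is not exact},\\ 2L_{n-2}, & \text{if step } n \text{ is special},\\ L_{n-2}+L_{n-3}, & \text{otherwise}.\end{cases} \tag{18}$$

Take $C$ as in Remark 2 and $n_0$ large. Let $(\Lambda_{n_0-3},\dots,\Lambda_{n_0})$ be a multiple of $(2,3,5,8)$ that dominates the corresponding values $L_n+C$. For $n\ge n_0$, set

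$$\Lambda_{n+1}=\begin{cases}\Lambda_n+2\Lambda_{n-2}, & \text{if step } n \text{ is special},\\ \Lambda_n+\Lambda_{n-1}, & \text{otherwise}.\end{cases}$$

Induction gives $\Lambda_{n-1}+\Lambda_{n-2}\le\Lambda_n\le2\Lambda_{n-1}$ for $n\ge n_0-1$. The left inequality shows that the third case of (18) is dominated by the first. Hence $L_n+C\le\Lambda_n$ for all $n\ge n_0$.

Group each special step with its predecessor. The pair $(\Lambda_{n-1},\Lambda_n)$ then evolves by the maps

$$\mathsf A(x,y)=(y,x+y)\ \text{ in one step},\qquad \mathsf P(x,y)=(x+y,3x+y)\ \text{ in two steps}.$$

Define the linear forms

$$\ell_1(x,y)=x+(\lambda-1)y,\qquad \ell_2=\rho_*^{-2}\,\ell_1\circ\mathsf P.$$

The identity $\lambda^2=5\lambda-2$ gives $\ell_2\circ\mathsf A=\rho_*\ell_1$. To three decimals, the coefficient vectors are

$$\ell_1\approx(1,\ 3.562),\qquad \ell_2\approx(4.248,\ 1.658),$$

and the following inequalities hold coefficientwise:

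$$\rho_*^{-1}\ell_1\circ\mathsf A\approx(2.148,\ 2.750)<(2.299,\ 2.800)\approx0.6\,\ell_1+0.4\,\ell_2,$$

$$\rho_*^{-2}\ell_2\circ\mathsf P\approx(3.353,\ 2.148)<(3.371,\ 2.172)\approx0.27\,\ell_1+0.73\,\ell_2.$$

On the positive quadrant, the function $\mathcal N=\max\{\ell_1,\ell_2\}$ therefore satisfies

$$\mathcal N\circ\mathsf A\le\rho_*\mathcal N,\qquad \mathcal N\circ\mathsf P\le\rho_*^2\mathcal N.$$

It follows that $\Lambda_n=O(\rho_*^n)$.

*Attainment.* Method (4) is a one-difference method, and it obeys the principle by Lemma 2 and Theorem 1. At its Secant steps, (16) is an equality.

At a step with $n\equiv2\pmod3$, every $\alpha\in S_n$ has $|\alpha|=2$ and involves only $u_1,u_2$. The preceding Secant step gives $L_n\ge2L_{n-2}-O(1)$. So (15) yields

$$L_{n+1}\ge L_n+2L_{n-2}-O(1).$$

By Remark 2, over each period the pair $(L_{n-1}-C,L_n-C)$ grows at least as fast as under

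$$\mathsf P\mathsf A=\begin{pmatrix}1&2\\1&4\end{pmatrix}.$$

The Perron eigenvalue of this matrix is $\lambda=\rho_*^3$. Hence $L_n\asymp\rho_*^n$. □

**Remark 3.** We do not determine the highest order of one-difference methods for $m\ge4$, but it is less than 2. The proof of (17) is valid for every $m$. At an exact step it gives

$$\nu_n(u_1u_j)=w_0\int u_1(1-u_j)\,d\omega_0>0$$

for some $j\ge2$. Together with (16), this shows that $L_{n+1}\le L_n+L_{n-1}+L_{n-2}+O(1)$ at every step. So the order is at most $1.839\ldots$

## 6. Semilocal Convergence for Arbitrary Divided Differences

Now let $[x,y]$ be any family of bounded linear operators with $[x,y](x-y)=F(x)-F(y)$. No symmetry is assumed. Put

$$A_n=[x_n,y_n]+[x_{n-1},x_n]-[x_{n-1},y_n],\qquad y_n=\frac{x_n+x_{n-1}}2. \tag{19}$$

This is Potra's formula [4] with the nodes $y_n,x_{n-1}$ in place of $x_{n-1},x_{n-2}$. For the divided difference (6) it reduces to (5). The next theorem adapts Potra's argument. Its Lipschitz hypotheses follow from conditions (7)–(9) of [7], normalized by $A_0^{-1}$.

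**Theorem 4.** *Let $\Omega$ be convex, let $x_{-1},x_0\in\Omega$, and let $A_0$ be invertible. Let $a\ge0$ and $c,p,q>0$. Suppose that $\|x_0-x_{-1}\|\le a$, that $\|A_0^{-1}F(x_0)\|\le c$, and that on $\Omega$*

$$\|A_0^{-1}([x,y]-[u,v])\|\le p(\|x-u\|+\|y-v\|),$$

$$\|A_0^{-1}([x,y]-[x,z]-[u,y]+[u,z])\|\le q\|x-u\|\,\|y-z\|.$$

*Suppose that*

$$f(t)=c-\big(1-\tfrac12qa^2\big)t+pt^2+qt^3$$

*has a least positive zero $t_*$ and that $\overline U(x_0,t_*)\subset\Omega$. Let $\{t_n\}$ be generated by (2), (19) for $f$ from $t_{-1}=-a$, $t_0=0$. Then $\{x_n\}$ is well defined and converges to a solution of (1), and (10) and (11) hold. If $t_*$ is a simple zero, then $\{t_n\}$ has R-order 2.*

**Proof.** For $f$, formula (19) gives the slope $s_n=f'(t_n)-\frac12qh_n^2$, and $s_0=-1$. We have $-1\le s_n\le f'(t_n)<0$ as long as $t_n<t_*$. As in Theorem 1, $\{t_n\}$ therefore increases to $t_*$.

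Suppose that $\|x_j-x_{j-1}\|\le h_j$ for $j\le n$ and that $\|A_0^{-1}F(x_n)\|\le f(t_n)$. The second hypothesis gives

$$\|A_0^{-1}(A_n-[x_n,x_n])\|\le\tfrac12qh_n^2.$$

For $n\ge1$ we have $h_n\le t_n$, so

$$\|A_0^{-1}A_n-I\|\le\tfrac12qa^2+2pt_n+\tfrac12qh_n^2\le1+s_n<1.$$

Hence $\|x_{n+1}-x_n\|\le f(t_n)/|s_n|=h_{n+1}$, which also holds for $n=0$. From $F(x_{n+1})=([x_{n+1},x_n]-A_n)(x_{n+1}-x_n)$ we get

$$\|A_0^{-1}F(x_{n+1})\|\le ph_{n+1}^2+\tfrac12qh_n^2h_{n+1}\le f(t_{n+1}).$$

This closes the induction and proves convergence. Finally,

$$|s_n|e_{n+1}=e_n\big([t_n,t_*;f]-f'(t_n)+\tfrac12qh_n^2\big).$$

At a simple zero this gives $e_{n+1}\asymp e_n(e_n+e_{n-1}^2)$, and the order is 2 as in Theorem 2. □

## 7. Numerical Examples

Both examples use $F(x)=x^3-x+0.009999$, whose least positive zero is $x_*=0.01$, and $x_{-1}=x_0=0$.

**Example 1.** The hypotheses of [7] differ from (C), so we test its Theorem 5 directly and use its notation. Let $\Omega=(-0.1,0.1)$. We have $[x,y;F]=x^2+xy+y^2-1$, and the hypotheses hold with

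$$a=0,\quad c=0.009999,\quad \tilde p_0=0.1,\quad \tilde{\tilde p}_0=d=0.2,\quad p=0.3,\quad q=1,\quad \Omega_0=\Omega.$$

The number $\bar r_0=0.01003\ldots$ solves $t-0.3t^2-t^3=c$, and $\overline U(0,3\bar r_0)\subset\Omega$.

The theorem asserts that Kurchatov's iterates satisfy $|x_n-x_*|\le t_n$, with $t_n$ given by formula (34) of [7]. That formula gives $t_0=\bar r_0$, then $t_1=\bar r_0-c\in(0,4\cdot10^{-5})$, and then

$$t_2=t_1\,\frac{a_0t_1-c^2-2t_1^2}{b_0+2a_0t_1-c^2-3t_1^2},\qquad a_0\approx0.330,\quad b_0\approx0.994.$$

Since $a_0t_1<1.4\cdot10^{-5}<c^2$, we get $t_2<0$; numerically, $t_2\approx-2.8\cdot10^{-9}$. The asserted estimate is therefore false.

**Example 2.** Under the conditions (C) with $m=3$, the same polynomial is its own majorant. Table 2 shows that Kurchatov's iterates cross the zero, so $t_*-t_n$ cannot be an error bound. The iterates of (5) increase to the zero at a comparable speed.

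**Table 2.** Signed errors $x_*-x_n$.

| $n$ | Kurchatov's method (3) | Method (5) |
|---|---|---|
| 1 | $1.00\times10^{-6}$ | $1.00\times10^{-6}$ |
| 2 | $-1.00\times10^{-10}$ | $5.00\times10^{-11}$ |
| 3 | $4.00\times10^{-22}$ | $1.00\times10^{-22}$ |
| 4 | $-4.00\times10^{-42}$ | $1.26\times10^{-43}$ |

## 8. Conclusions

For the methods of Definition 1, the majorant principle is equivalent to condition (12). This condition forbids extrapolation and limits the order.

With a quadratic majorant, no derivative-free method in this class is faster than the Secant method. With a cubic majorant and one new divided difference per step, the highest order is $\big((5+\sqrt{17})/2\big)^{1/3}$, attained by two Secant steps followed by one corrected step. This gain is asymptotic and need not appear in the first iterations. Order 2 requires more than one new divided difference per step, and method (5) attains it with two. The highest order of one-difference methods for majorants of degree four or more remains open.

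## References

1. Kantorovich, L.V.; Akilov, G.P. *Functional Analysis*; Pergamon Press: Oxford, UK, 1982.
2. Potra, F.A.; Pták, V. *Nondiscrete Induction and Iterative Processes*; Pitman: Boston, MA, USA, 1984.
3. Huang, Z. A note on the Kantorovich theorem for Newton iteration. *J. Comput. Appl. Math.* **1993**, *47*, 211–217.
4. Potra, F.A. On an iterative algorithm of order 1.839… for solving nonlinear operator equations. *Numer. Funct. Anal. Optim.* **1985**, *7*, 75–106.
5. Kurchatov, V.A. On a method of linear interpolation for the solution of functional equations. *Dokl. Akad. Nauk SSSR* **1971**, *198*, 524–526.
6. Shakhno, S.M. Nonlinear majorants for investigation of methods of linear interpolation for the solution of nonlinear equations. In Proceedings of ECCOMAS 2004, Jyväskylä, Finland, 24–28 July 2004.
7. Argyros, I.K.; Shakhno, S.; Yarmola, H. Extending the convergence domain of methods of linear interpolation for the solution of nonlinear equations. *Symmetry* **2020**, *12*, 1093.
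8. Hernández, M.A.; Rubio, M.J. A uniparametric family of iterative processes for solving nondifferentiable equations. *J. Math. Anal. Appl.* **2002**, *275*, 821–834.
9. Hernández-Verón, M.A.; Hueso, J.L.; Martínez, E. Influence of symmetric first-order divided differences on Secant-like methods. *Carpathian J. Math.* **2024**, *40*, 47–64.
10. Argyros, I.K. A Kantorovich-type analysis for a fast iterative method for solving nonlinear equations. *J. Math. Anal. Appl.* **2007**, *332*, 97–108.
11. Bolley, C.; Crouzeix, M. Conservation de la positivité lors de la discrétisation des problèmes d'évolution paraboliques. *RAIRO Anal. Numér.* **1978**, *12*, 237–245.
12. Shaked, M.; Shanthikumar, J.G. *Stochastic Orders*; Springer: New York, NY, USA, 2007.
13. Jungers, R. *The Joint Spectral Radius: Theory and Applications*; Springer: Berlin, Germany, 2009.
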